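\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bL}{\underline{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\per}{per}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{One Sparse Linear System versus the Characteristic Polynomial:
An Equivalence for Almost Linear Border Complexity in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
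The determinant and the minimal polynomial of a sparse matrix can be certified
with the solution of one linear system. We show that computing them is also
governed by linear system solving. Our setting is the border (approximative)
complexity of straight-line programs over a field of characteristic zero, for
generic matrices on the worst sparsity pattern with $N$ entries. In this setting,
linear systems have complexity $N^{1+o(1)}$ if and only if determinants do, and
if and only if characteristic polynomials do. More precisely, if linear systems
have exponent $\tau$, then the characteristic polynomial has exponent at most
$\min\{\tau+\frac12,\,1+O(\sqrt{\tau-1})\}$. Hence, if Wiedemann's quadratic bound
is optimal for the characteristic polynomial in this setting, then no exact
algebraic solver has exponent below $3/2$, even for Laplacian systems.
The reductions differentiate the denominator of the solver's program near a
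matrix of large corank.
\end{abstract}

\section{Introduction}

Let $A$ be an $n\times n$ matrix over a large field $\F$, with $N\ge n$ non-zero
entries. Wiedemann's method~\cite{Wie86} solves a linear system in $A$, and finds
the determinant or the minimal polynomial of $A$, with $O(nN)$ operations.
Checking the answers is much cheaper. Dumas, Kaltofen, Thom\'e and
Villard~\cite{DKTV16} gave interactive certificates for both invariants whose
verification takes $O(N)$ operations. The Prover commits to a reduced fraction for
$u^T(\lambda I-A)^{-1}v$, and one linear system, solved at a random value of
$\lambda$, exposes a false commitment. Together with~\cite{DK14}, this gives
\[
\text{\sc CharPoly}\prec\text{\sc Det}\prec\text{\sc MinPoly}\prec\text{\sc LinSolve},
\]
where $\prec$ compares verification times.

We ask whether the same chain holds for the Prover. The opposite direction is
classical, since the gradient of a determinant solves a linear
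system~\cite{BS83}. In the direction of the chain, the certificate suggests solving
$2n$ systems and interpolating. This is quadratic even with a linear time solver.
One can also extract the determinant from the denominator of the solver, but the
general methods lose a polynomial factor in the degree~\cite{Kal88,Bur04}. To our
knowledge, a linear time solver was not known to give even a subquadratic
determinant.

A \emph{pattern} of size $N$ is a set of $N$ positions in a square matrix,
including the diagonal. Its \emph{generic matrix} $A$ has independent variables at
these positions and zeros elsewhere. The minimal polynomial of a generic matrix
equals its characteristic polynomial $c^A$. We measure cost by the \emph{border
complexity} $\bL$, the least length of a straight-line program whose outputs tend
to the required ones when some of its constants tend to a limit. Let
\[
\Sol(N)=\max \bL(A^{-1}b),\qquad
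\tau=\limsup_{N\to\infty}\frac{\log\Sol(N)}{\log N},
\]
where $b$ is a vector of variables and the maximum is over the patterns of size at
most $N$. Define $\delta$ in the same way for $\det A$, and $\kappa$ for the
coefficients of $c^A$. The results just quoted give
$1\le\tau\le\delta\le\kappa\le2$. We prove bounds in the other direction.

\begin{theorem}\label{thm:main}
Let $\F$ have characteristic zero. For every integer $k\ge1$, the border
complexity exponents satisfy
\[
\kappa\le\Bigl(1+\frac1k\Bigr)\tau^{3k}
\qquad\text{and}\qquad
\kappa\le\tau+\frac12 .
\]
In particular $\tau=1\iff\delta=1\iff\kappa=1$, and $\kappa=2$ implies
$\tau\ge3/2$.
\end{theorem}

For $\tau>1$, the choice $k=\lceil(\tau-1)^{-1/2}\rceil$ gives
$\kappa\le\exp(7\sqrt{\tau-1})$. Both bounds of the theorem also hold for
structured matrices, given by a program for their matrix-vector product.

The exponent $\tau$ is a lower bound for ordinary exact algorithms, which may
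branch and use randomness. It also bounds Monte Carlo singularity tests and exact
Laplacian solvers (Proposition~\ref{prop:exact}). An almost linear algebraic
algorithm for any of these tasks would therefore bring the whole certificate
of~\cite{DKTV16}, on generic inputs, down to almost linear border complexity.
The programs that we produce, however, are non-uniform and approximative. We claim
nothing about finite fields, bit complexity, or iterative solvers that stop at a
given accuracy.

The proof has two parts. First, the denominator of a solver is a multiple of the
determinant. Near a matrix of corank $t$, the gradient of any such multiple
reveals $t$ kernel vectors at once, and these allow us to build a matrix of corank
$2t$. After $O(\log N)$ doublings we hold a $\sqrt N\times\sqrt N$ block of the
inverse. Second, we apply this fact repeatedly, each time to the sparse matrix
that describes the program built so far. We can then work with block Krylov
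generators that are far too large to be written down.

The closest earlier work is the following.
\begin{itemize}
\item Andrews~\cite{And22}, building on Andrews and Forbes~\cite{AF22}, proved that
every non-zero multiple of the dense determinant is as hard as matrix
multiplication. We take from them the idea of treating all multiples at once in
border complexity, and we use Andrews's theorem to absorb dense operations. Their
argument changes bases on both sides of the matrix, which destroys sparsity.
\item Bafna and Vyas~\cite{BV21} reduce the rank of a sparse matrix to approximate
linear system solving. They obtain a quadratic lower bound by conjecturing one for
the rank. Their reduction does not give the value of the determinant.
\item Unconditional lower bounds are known for solvers that access $A$ only through
matrix-vector products; see~\cite{DEM26}. Our solvers may use the entries freely.
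\item Trading dimension for degree is a standard way to compute dense characteristic
polynomials and determinants~\cite{KG85,GJV03,Vil26}. Section~\ref{sec:charpoly}
carries out such a scheme on implicit matrices. Section~\ref{sec:interp} uses the
block Wiedemann method as in~\cite{KV04,EGGSV07}.
\end{itemize}

Section~\ref{sec:border} sets out the rules for computing with border complexity.
Section~\ref{sec:denom} studies the denominator of a solver, and
Section~\ref{sec:block} uses it to compute a block of the inverse. We extend this
to structured matrices in Section~\ref{sec:struct}. The two bounds of
Theorem~\ref{thm:main} are proved in Sections~\ref{sec:charpoly}
and~\ref{sec:interp}. Section~\ref{sec:prover} returns to the certificates.

\section{Border complexity}\label{sec:border}

From now on $\F$ has characteristic zero. A \emph{program} is a sequence of
operations $+,-,\times,/$ on input variables, constants and earlier results. It
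never divides by the zero rational function. Its length is the number of
operations.

\begin{definition}
Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_j)$ be new indeterminates, called
parameters. A function $\tilde f\in\F(x,\varepsilon)$ has \emph{limit} $f\in\F(x)$
if setting $\varepsilon_1=0$, then $\varepsilon_2=0$, and so on, is defined at each
stage and gives $f$. For a tuple $f$ of rational functions, $\bL(f)$ is the least
length of a program with constants in some $\F(\varepsilon)$ whose outputs have
limit $f$.
\end{definition}

The substitutions are made in the output functions, and intermediate results need
not have limits. Taking $\varepsilon_i=\varepsilon_0^{k_i}$ with
$k_1\gg k_2\gg\cdots$ gives the usual definition with one parameter~\cite{Bur04}.
Limits commute with sums, products, derivatives in $x$, and division by a function
whose limit is non-zero. A polynomial in $x$ has a limit exactly when its
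coefficients do.

\begin{lemma}\label{lem:rules}
Let $f$ and $h$ be tuples of rational functions.
\begin{enumerate}
\item[(i)] Let $h$ have $\nu$ variables, and let $f'$ consist of $\nu$ items that
are entries of $f$, variables or constants. If $h(f')$ is defined, then
$\bL(f,h(f'))\le\bL(f)+\bL(h)+\nu$.
\item[(ii)] If $f(x,\zeta)$ is defined at $\zeta=0$, then $\bL(f(x,0))\le\bL(f)$.
\item[(iii)] If $f$ is a single function, then $\bL(f,\nabla f)=O(\bL(f))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Run the program for $f$, with parameters $\varepsilon$. Add a new parameter
$\eta_i$ to the $i$-th item of $f'$. Then run the program for $h$, which has
parameters $\varepsilon'$ and outputs $\tilde h$. Its inputs are algebraically
independent over $\F(\varepsilon')$, both before and after the limit in
$\varepsilon$, so no denominator vanishes. The limits in $\varepsilon$,
$\varepsilon'$ and $\eta$, in this order, are $\tilde h(f'+\eta)$, $h(f'+\eta)$ and
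$h(f')$.

(ii) Make $\zeta$ the last parameter.

(iii) By Baur and Strassen~\cite{BS83}, a program of length $s$ for a rational
function gives one of length $O(s)$ for all its first derivatives. Apply this over
$\F(\varepsilon)$ and take the limit.
\end{proof}

We use (i) to chain programs and to specialize generic matrices, and (ii) to
discard auxiliary variables, often without comment. Let $\omega$ be the exponent of
matrix multiplication. By (i), a product of $t\times t$ matrices, or the inverse of
any non-singular one, costs $t^{\omega+o(1)}$. A bound $s^{a+o(1)}$ means
$O(s^{a+\eta})$ for every $\eta>0$, with a constant that does not depend on the
matrix.

\section{The denominator of a solver}\label{sec:denom}

The soundness proofs in~\cite{DKTV16} rest on a fraction being reduced. We start
from the same property for a generic matrix $A$:
\begin{equation}\label{eq:coprime}
\det A\text{ is square-free and has no factor common to all entries of }\adj A .
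\end{equation}
Indeed $\det A$ is multilinear, hence square-free. Let $f$ be an irreducible factor
and $a_{ij}$ a variable occurring in $f$. This variable does not occur in
$(\det A)/f$. The cofactor of $a_{ij}$ is thus
$(\partial f/\partial a_{ij})\cdot(\det A)/f$, which $f$ does not divide.

\begin{lemma}\label{lem:multiple}
Let $A$ be generic on a pattern of size at most $N$. Some non-zero polynomial
multiple $g$ of $\det A$ is the limit of a division-free program of length
$O(\Sol(N))$.
\end{lemma}

\begin{proof}
Take a program of length at most $\Sol(N)$ whose output $\tilde w$ has limit
$A^{-1}b$. Simulate it on pairs of numerators and denominators in
$\F(\varepsilon)[A,b]$, with at most four operations per step. Let $D$ be the
product of the denominators of the outputs. Scale $D$ by an element of
$\F(\varepsilon)$ so that it has a non-zero limit $g(A,b)$. The vector $D\tilde w$
is polynomial, hence so is its limit $gA^{-1}b$. By~\eqref{eq:coprime}, $\det A$
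divides $g$. Finally replace $b$ by constants that keep $g$ non-zero.
\end{proof}

Andrews~\cite[Section~3]{And22} proved that, in characteristic zero, a
division-free program whose limit is a non-zero multiple of the dense $d\times d$
determinant has length $\Omega(d^\omega)$. With Lemma~\ref{lem:multiple} for
$N=d^2$, this gives
\begin{equation}\label{eq:omega}
\omega\le2\tau .
\end{equation}

We have no control over the other factors of $g$, whose degree may be exponential.
The next lemma shows that they cannot lower the rank of the gradient. For a matrix
of variables $Y$, we write $G_Y$ for the matrix $(\partial G/\partial Y_{ij})$.

\begin{lemma}\label{lem:gradient}
Let $\K$ have characteristic zero and let $Y$ be a $t\times t$ matrix of variables.
If $G\in\K[Y]$ is a non-zero homogeneous multiple of $\det Y$, then $\det G_Y\ne0$.
\end{lemma}

\begin{proof}
The coefficients of $G$ generate a field that embeds in $\mathbb C$, so let
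$\K=\mathbb C$. Put $m=\deg G$. Let $Y_0$ maximize $|G|$ on the unit sphere of the
Frobenius norm. Then $G(Y_0)\ne0$, so $Y_0$ is non-singular. If $E$ is
Hermitian-orthogonal to $Y_0$, then for all complex $z$
\[
|G(Y_0+zE)|\le|G(Y_0)|\,(1+|z|^2\|E\|^2)^{m/2}.
\]
Hence the derivative of $G$ at $Y_0$ in the direction $E$ is zero. It follows that
$G_Y(Y_0)=c\,\overline{Y_0}$ for a scalar $c$. Euler's identity gives
$c=mG(Y_0)\ne0$.
\end{proof}

Let $A$ be generic and let $C=E_1^TA^{-1}E_2$ be a $p\times q$ submatrix of its
inverse, where $E_1$ and $E_2$ consist of columns of the identity. Let $P$, $V$ and
$Z$ be matrices of new variables, of formats $t\times p$, $q\times t$ and
$t\times t$. The bordered matrix
\begin{equation}\label{eq:bordered}
M=\begin{bmatrix}A&E_2V\\ PE_1^T&Z\end{bmatrix},
\qquad \det M=\det A\cdot\det(Z-PCV),
\end{equation}
is again generic on its pattern. It has corank $t$ when $Z=PCV$.

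\begin{lemma}\label{lem:kernel}
Let $g$ be a non-zero polynomial multiple of $\det M$. Substitute $Z=PCV+\zeta Y$,
where $\zeta$ and the entries of $Y$ are new variables. Then $g_Z$ is non-singular,
and
\[
-g_Z^{-1}g_P\,\big|_{\zeta=0}=(CV)^T,\qquad
-g_V\,g_Z^{-1}\,\big|_{\zeta=0}=(PC)^T .
\]
\end{lemma}

\begin{proof}
Let $\K=\F(A,P,V)$ and $G(Y)=g(A,P,V,PCV+Y)\in\K[Y]$. By~\eqref{eq:bordered}, $G$
is a non-zero multiple of $\det Y$. So is its lowest non-zero homogeneous part
$G^{(m)}$, of degree $m$. The chain rule gives
\[
G_Y=g_Z,\qquad G_P=g_P+g_Z(CV)^T,\qquad G_V=g_V+(PC)^Tg_Z .
\]
Differentiating in $P$ or $V$ acts only on the coefficients of $G$, so $G_P$ and
$G_V$ have no terms of degree below $m$ in $Y$. At the point $\zeta Y$ we thus have
\[
G_P=O(\zeta^m),\qquad G_V=O(\zeta^m),\qquad
G_Y=\zeta^{m-1}\bigl(G^{(m)}_Y(Y)+O(\zeta)\bigr).
\]
The matrix $G^{(m)}_Y$ is non-singular by Lemma~\ref{lem:gradient}. Hence so is
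$g_Z$, and
\[
-g_Z^{-1}g_P=(CV)^T-G_Y^{-1}G_P=(CV)^T+O(\zeta).
\]
In the same way $-g_Vg_Z^{-1}=(PC)^T-G_VG_Y^{-1}=(PC)^T+O(\zeta)$.
\end{proof}

Thus the small matrix $PCV$ and one gradient of $g$ yield the two larger matrices
$CV$ and $PC$. Before iterating this, we relate $\tau$ to exact algorithms.

An \emph{algebraic algorithm} for a pattern is a probability distribution on
finitely many finite computation trees. The trees perform field operations and test
results for zero. The cost is the largest number of operations and tests on a path.

\begin{proposition}\label{prop:exact}
Let $a\ge1$. Suppose that every pattern of size $N$ (every symmetric one in
case~(c)) has an algebraic algorithm of cost $N^{a+o(1)}$ for one fixed task among
the following:
\begin{enumerate}
\item[(a)] return $A^{-1}b$ exactly, with positive probability, for every
non-singular $A$;
\item[(b)] decide whether $A$ is singular, with error probability below $1/2$ for
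every $A$;
\item[(c)] for $\F=\mathbb R$, do (a) only for grounded Laplacians, taken here to be
the symmetric, strictly diagonally dominant matrices with positive diagonal and no
other positive entry.
\end{enumerate}
Then $\tau\le a$. Over $\mathbb R$, sign tests may also be allowed in (a) and (c).
\end{proposition}

\begin{proof}
(a) There are finitely many paths, so one of them is followed with a correct output
on a Zariski dense set of inputs. That path is a program for $A^{-1}b$.

(c) Let $X$ and $X'$ be diagonal matrices of variables. Among the matrices
$\bigl[\begin{smallmatrix}X&A\\A^T&X'\end{smallmatrix}\bigr]$, the grounded
Laplacians contain a non-empty open set. As in (a), some path solves the generic
system of this form. Specialize $X=X'=0$ by Lemma~\ref{lem:rules}.

(b) Apply the test to the pattern of~\eqref{eq:bordered} with $C=A^{-1}$ and $t=1$.
Here $\det M=Z\det A-P(\adj A)V$ is irreducible, by~\eqref{eq:coprime}. In each
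tree, follow the path of the generic matrix, computing with numerators and
denominators. Let $g$ be the product of the numerators of the non-zero results that
are tested or used as divisors. Then $g$ has a program of length $N^{a+o(1)}$, and
every input with $g\ne0$ follows the same path.

Suppose that $\det M$ divides none of these finitely many polynomials $g$. By
Gauss's lemma, none of them vanishes identically under $Z=PA^{-1}V$. As $\F$ is
infinite, there are then a singular input and a non-singular input at which no $g$
vanishes. Every tree gives the same answer on the two, which contradicts the error
bound.

So some $g$ is a multiple of $\det M$. Make the invertible change of variables
$P=y^TA$. Then $P$ and $PCV=y^TV$ cost $O(N)$ operations. Lemmas~\ref{lem:rules}
and~\ref{lem:kernel} give $CV=A^{-1}V$ with border complexity $N^{a+o(1)}$.
\end{proof}

\section{A reduction for a block of the inverse}\label{sec:block}

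Figure~\ref{fig:block} applies Lemma~\ref{lem:kernel} alternately on the two sides
of $C$. Each round doubles the number of known rows of $PC$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\linewidth}
Let $C$ be $p\times q$ with $p\le q$, and let $P$ be a $p\times p$ matrix of
variables.
\begin{enumerate}
\item Compute the first row of $PC$ by solving one system in $A^T$. Set $t=1$.
\item While $t<p$, let $t'=\min(2t,p)$. Let $P_1$ consist of rows $1,\dots,t$ of
$P$, and $P_2$ of rows $t'-t+1,\dots,t'$. Let $V$ be a new $q\times t$ matrix of
variables.
\begin{enumerate}
\item Form $(P_1C)V$, and obtain $CV$ by Lemma~\ref{lem:kernel}.
\item Form $P_2(CV)$, and obtain $P_2C$ by Lemma~\ref{lem:kernel}.
\item Set $t=t'$.
\end{enumerate}
\item Return $P^{-1}(PC)$.
\end{enumerate}
\end{minipage}}
\caption{A block of the inverse from the denominator of a solver}\label{fig:block}
\end{figure}

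\begin{theorem}\label{thm:block}
Let $A$ be generic on a pattern of size at most $N$, in characteristic zero. Every
$p\times q$ submatrix $C$ of $A^{-1}$ with $pq\le N$ satisfies
$\bL(C)\le N^{\tau+o(1)}$.
\end{theorem}

\begin{proof}
By transposition we may assume $p\le q$. In Figure~\ref{fig:block}, the first $t$
rows of $PC$ are known at the start of each round. The rows of $P_1$ and $P_2$
together are the first $t'$ rows of $P$, so this property is maintained and the
output is $C$.

Consider one use of Lemma~\ref{lem:kernel}. The bordered pattern has size at most
$N+tp+tq+t^2\le4N$. By Lemmas~\ref{lem:multiple} and~\ref{lem:rules}(iii), a
suitable $g$ and its gradient have border complexity $O(\Sol(4N))$. The
substitution for $Z$ and the passage to $\zeta=0$ cost $O(N)$, by
Lemma~\ref{lem:rules}(i) and (ii).

What remains is dense arithmetic, with two dimensions at most $t$ and the third at
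most $q$. Cutting into $t\times t$ blocks and using~\eqref{eq:omega}, we bound its
cost by
\[
q\,t^{\omega-1}N^{o(1)}\le(pq)\,p^{\omega-2}N^{o(1)}
\le N^{\omega/2+o(1)}\le N^{\tau+o(1)} .
\]
The same bound covers Step~3, and there are $O(\log N)$ rounds.
\end{proof}

\section{Structured matrices}\label{sec:struct}

\begin{definition}
A matrix $B$ over $\F(x)$ has \emph{cost} at most $s$ if $\bL(u^TBv)\le s$, where
$u$ and $v$ are vectors of new variables, and $x,u,v$ comprise at most $s$
variables.
\end{definition}

A generic matrix with $N$ entries has cost $O(N)$. The next theorem goes in the
other direction, from programs to sparse matrices. It allows us to apply a solver
to programs that were themselves built from a solver.

\begin{theorem}\label{thm:struct}
Let $B$ have cost at most $s$, in characteristic zero. The following have border
complexity at most $s^{\tau+o(1)}$:
\begin{enumerate}
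\item[(a)] any submatrix of $B$ with $O(s)$ entries;
\item[(b)] if $B$ is square and non-singular, the vector $B^{-1}b$ for a vector of
variables $b$, and any submatrix of $B^{-1}$ with $O(s)$ entries.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a program of length at most $s$ over $\F(\varepsilon)$ whose output
$\tilde\Phi$ has limit $u^TBv$. The matrix
$H=(\partial^2\tilde\Phi/\partial u_i\partial v_j)$ has limit $B$.

By~\cite{BS83} there is a program of length $O(s)$ for the derivatives
$\partial\tilde\Phi/\partial u_i$. We may assume that these outputs are distinct
steps. Differentiate each step of this program with respect to $v$, in a direction
$\dot v$. A step that computes $y_j$ from $y_k$ and $y_l$ gives an equation
\[
\dot y_j=\alpha_j\dot y_k+\alpha'_j\dot y_l ,
\]
where $\alpha_j$ and $\alpha'_j$ are obtained from $y_j,y_k,y_l$ with $O(1)$
operations. Together with the equations for the inputs, these form a system
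$T\dot y=E_2\dot v$. The matrix $T$ is unit lower triangular, has order $O(s)$, and
has at most three entries per row. Its entries are computed exactly over
$\F(\varepsilon)$ with $O(s)$ operations. If $E_1$ selects the outputs, then
\[
H=E_1^TT^{-1}E_2 .
\]

For (a), take the program of Theorem~\ref{thm:block} for the pattern of $T$.
Specialize it to $T$ by Lemma~\ref{lem:rules}(i), used with ground field
$\F(\varepsilon)$. Taking first the limit in the new parameters gives the required
submatrix of $H$. Taking next the limit in $\varepsilon$ gives that of $B$.

For (b), $H$ is non-singular because its limit is. The system
\[
\begin{bmatrix}T&-E_2\\E_1^T&0\end{bmatrix}
\begin{bmatrix}w\\y\end{bmatrix}=\begin{bmatrix}0\\b\end{bmatrix}
\]
is therefore non-singular, and its solution has $y=H^{-1}b$. Its matrix lies in a
pattern of size $O(s)$, and $H^{-1}$ is a submatrix of its inverse. Specialize a
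solver, or the program of Theorem~\ref{thm:block}, and take limits as before.
\end{proof}

We will use part (a) in the following form. Suppose that a function of border
complexity at most $s$, in at most $s$ variables, is bilinear in two vectors $u$ and
$v$. Write it as $\langle B,uv^T\rangle$, where $\langle\cdot,\cdot\rangle$ is the
sum of the entrywise products. If $uv^T$ has $O(s)$ entries, then for a full matrix
of variables $W$,
\begin{equation}\label{eq:merge}
\bL(\langle B,W\rangle)\le s^{\tau+o(1)} .
\end{equation}
We call this \emph{merging} $u$ and $v$.

\section{A reduction for the characteristic polynomial}\label{sec:charpoly}

Fix $k\ge1$. Let $A$ be a square matrix over $\F(x)$, of order $n_0\ge2$ and of cost
at most $s$. Put $\beta=\lceil n_0^{1/k}\rceil$ and pad $A$ with zeros to the order
$n=\beta^k=O(s)$. This multiplies $c^A$ by a power of $\lambda$.

As in~\cite{DKTV16}, we precondition with shifts and very few variables, so that
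unit vectors can serve as projections. Let $\Sigma$ be the lower shift matrix, with
$\Sigma e_i=e_{i+1}$ for $i<n$ and $\Sigma e_n=0$. Put
\[
\hat A=A+\sum_{j=0}^{k-1}t_j\,\Sigma^{\beta^j},
\qquad \K=\F(x,t_0,\dots,t_{k-1}).
\]
The matrix $\hat A$ has cost $O(s)$. For $r\in\{1,\beta,\dots,\beta^k\}$, let $U_r$
consist of the first $r$ columns of $I_n$, and define
\[
\pi_r:\K[\lambda]^r\to\K^n,\qquad
\sum_ip_i\lambda^i\mapsto\sum_i\hat A^iU_rp_i .
\]
Its kernel is a $\K[\lambda]$-module.

\begin{lemma}\label{lem:generator}
Let $d=n/r$. The map $\pi_r$ is bijective on the vectors of degree less than $d$.
There is a unique $r\times r$ polynomial matrix
$\cF_r=\sum_{i\le d}\cF_{r,i}\lambda^i$ with $\cF_{r,d}=I_r$ whose columns lie in
$\ker\pi_r$. It satisfies $\det\cF_r=c^{\hat A}$.
\end{lemma}

\begin{proof}
On the vectors of degree less than $d$, the matrix of $\pi_r$ is the Krylov matrix
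$[U_r,\hat AU_r,\dots,\hat A^{d-1}U_r]$. For $r=n$ it is the identity. For
$r=\beta^j<n$, set $t_i=0$ for $i\ne j$. Its determinant becomes a polynomial in
$t_j$ with leading coefficient
$\det[U_r,\Sigma^rU_r,\dots,\Sigma^{r(d-1)}U_r]=1$. This proves the first claim, and
the second follows by expressing $\hat A^dU_r$ in the Krylov basis. In that basis
$\hat A$ is the block companion matrix of $\cF_r$, which gives the third.
\end{proof}

The two extreme cases are $\cF_n=\lambda I-\hat A$ and $\cF_1=c^{\hat A}$. In
between, $\cF_r$ has about $nr$ coefficients, which we cannot afford to compute. We
keep only a program for the trilinear form
\[
\Phi_r(y,u,v)=\sum_{i=0}^{d}y_i\,u^T\cF_{r,i}\,v .
\]

Let $r>1$, $r'=r/\beta$ and $d'=\beta d$. We identify a vector in $\K[\lambda]^r$
with the array whose columns are its coefficients. Let $\cM$ be the matrix over $\K$
of the map $Q\mapsto\cF_rQ$, from vectors of degree at most $d'-d$ to vectors of
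degree at most $d'$. Let $\cN$ consist of the rows of $\cM$ that give
\begin{itemize}
\item all $r$ entries of the coefficient of $\lambda^{d'}$, and
\item the last $r-r'$ entries of the coefficients of $\lambda^0,\dots,\lambda^{d'-1}$.
\end{itemize}

\begin{lemma}\label{lem:step}
The matrix $\cN$ is square and non-singular. For $v\in\K^{r'}$, let $b_v$ be the
vector equal to $\bigl[\begin{smallmatrix}v\\0\end{smallmatrix}\bigr]$ on the rows of
the first kind and to zero on the others. Then $Q=\cN^{-1}b_v$ satisfies
\[
\cF_r\,Q=\begin{bmatrix}\cF_{r'}\,v\\0\end{bmatrix}.
\]
\end{lemma}

\begin{proof}
Since $r'd'=rd$, the number of rows of $\cN$ is $r+(r-r')d'=r(d'-d+1)$, which is its
number of columns.

Suppose that $\cN Q=b_v$. Then
$\cF_rQ=\bigl[\begin{smallmatrix}p\\0\end{smallmatrix}\bigr]$, where
$p\in\K[\lambda]^{r'}$ has degree at most $d'$ and its coefficient of $\lambda^{d'}$
is $v$. As $U_{r'}$ consists of the first columns of $U_r$, we have
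$\pi_{r'}(p)=\pi_r(\cF_rQ)=0$. The vector $p-\cF_{r'}v$ thus lies in $\ker\pi_{r'}$
and has degree less than $d'$. It is zero by Lemma~\ref{lem:generator}.

For $v=0$, this shows that $\cN Q=0$ forces $\cF_rQ=0$, and so $Q=0$. Hence $\cN$ is
non-singular.
\end{proof}

The system in Lemma~\ref{lem:step} has order at most $n\beta$, but it has far more
non-zero entries. Figure~\ref{fig:level} uses two mergings to obtain a short program
for its matrix, and then solves it.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|rl|l|l|}
\hline
&\emph{Function}&\emph{Obtained by}&\emph{Length}\\
\hline
0.&$\Phi_r(y,u,v)$&assumption&$\sigma$\\
1.&$\langle uw^T,\cM(vz^T)\rangle$&a polynomial product&$\sigma^{1+o(1)}$\\
2.&$\langle W,\cM(vz^T)\rangle$&merging $u$ and $w$&$\sigma^{\tau+o(1)}$\\
3.&$\langle W,\cM Q\rangle$&merging $v$ and $z$&$\sigma^{\tau^2+o(1)}$\\
4.&$\cN^{-1}b_v$&solving&$\sigma^{\tau^3+o(1)}$\\
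5.&$\Phi_{r'}(y,u,v)$&Steps 3 and 4&$\sigma^{\tau^3+o(1)}$\\
\hline
\end{tabular}
\caption{From block size $r$ to block size $r/\beta$}\label{fig:level}
\end{figure}

\begin{lemma}\label{lem:level}
If $\bL(\Phi_r)\le\sigma$ and $\sigma\ge s\beta$, then
$\bL(\Phi_{r'})\le\sigma^{\tau^3+o(1)}$.
\end{lemma}

\begin{proof}
All arrays below have at most $r(d'+1)\le2n\beta=O(\sigma)$ entries, and all
functions have $O(\sigma)$ variables. We follow Figure~\ref{fig:level}.

\emph{Step 1.} Let $w=(w_0,\dots,w_{d'})^T$ and $z=(z_0,\dots,z_{d'-d})^T$. Then
\[
\langle uw^T,\cM(vz^T)\rangle=\sum_{i,j}w_{i+j}z_j\,u^T\cF_{r,i}v=\Phi_r(y,u,v),
\qquad y_i=\sum_jw_{i+j}z_j .
\]
The $y_i$ are coefficients of one product of polynomials of degree at most $n$, which
costs $n^{1+o(1)}$.

\emph{Steps 2 and 3.} This function is bilinear in $u$ and $w$, the other variables
being part of the coefficients. By~\eqref{eq:merge} we may replace $uw^T$ by an array
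of variables $W$. The result is bilinear in $v$ and $z$. A second use
of~\eqref{eq:merge} replaces $vz^T$ by an array of variables $Q$. Thus $\cM$ has cost
$\sigma^{\tau^2+o(1)}$.

\emph{Step 4.} Setting some entries of $W$ to zero gives the same cost for $\cN$.
Theorem~\ref{thm:struct}(b) then gives $\cN^{-1}b_v$, where $v$ now has $r'$ entries.

\emph{Step 5.} Let $u$ have $r'$ entries and let $y=(y_0,\dots,y_{d'})^T$. By
Lemma~\ref{lem:step},
\[
\Phi_{r'}(y,u,v)=
\Bigl\langle\begin{bmatrix}u\\0\end{bmatrix}y^T,\ \cM\,\cN^{-1}b_v\Bigr\rangle .
\]
This is one evaluation of the function of Step~3.
\end{proof}

\begin{theorem}\label{thm:power}
Fix $k\ge1$. In characteristic zero, every square matrix $A$ of cost at most $s$
satisfies $\bL(c^A)\le s^{(1+1/k)\tau^{3k}+o(1)}$.
\end{theorem}

\begin{proof}
We have $\Phi_n=y_1u^Tv-y_0u^T\hat Av$, so $\bL(\Phi_n)=O(s)$. Start from
$\sigma=O(s\beta)=O(s^{1+1/k})$ and apply Lemma~\ref{lem:level} $k$ times. This gives
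the stated bound for $\Phi_1$. The derivatives of $\Phi_1(y,1,1)$ in $y$ are the
coefficients of $c^{\hat A}$. They are polynomials in the $t_j$, so we may set all
$t_j$ to zero.
\end{proof}

\section{Characteristic polynomial with interpolation}\label{sec:interp}

When $\tau$ is far from $1$, nesting the solver is too expensive. It is then better
to compute one generator explicitly, with block size $\sqrt n$. We use two
deterministic algorithms, valid over any field $\K$.
\begin{itemize}
\item Consider $\ell\ge m$ conditions $a_i^Tp(\lambda_i)=0$ on
$p\in\K[\lambda]^m$, with $a_i\in\K^m$ and $\lambda_i\in\K$. A column reduced basis of
the module of solutions can be computed with $(m^{\omega-1}\ell)^{1+o(1)}$
operations~\cite{JNSV17}.
\item The determinant of an $m\times m$ polynomial matrix of degree $d$ can be
computed with $(m^\omega d)^{1+o(1)}$ operations~\cite{LNZ17}.
\end{itemize}
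On a fixed input, such an algorithm follows one path. That path is a program, to
which Lemma~\ref{lem:rules}(i) applies.

\begin{theorem}\label{thm:half}
In characteristic zero, every square matrix $A$ of cost at most $s$ satisfies
$\bL(c^A)\le s^{\tau+1/2+o(1)}$.
\end{theorem}

\begin{proof}
Pad $A$ to an order $n=r^2=O(s)$. With two new variables $t$ and $t'$, let
$\hat A=A+t\Sigma^r+t'(\Sigma^r)^T$ and $\K=\F(x,t,t')$. The proof of
Lemma~\ref{lem:generator} applies, with $d=r$, to both $\hat A$ and $\hat A^T$. Write
$U$, $\pi$ and $\cF$ for $U_r$, $\pi_r$ and $\cF_r$, and put
\[
\Theta(\lambda)=U^T(\lambda I-\hat A)^{-1}U .
\]
Since $\sum_i\hat A^iU\cF_{r,i}=0$, the matrix
\[
\cR=\Theta\cF=\sum_iU^T(\lambda I-\hat A)^{-1}(\lambda^iI-\hat A^i)\,U\cF_{r,i}
\]
is polynomial of degree less than $r$. The same argument for $\hat A^T$ gives
$\cF'\Theta=\cR'$, with $\cF'$ monic of degree $r$ and $\cR'$ polynomial of degree
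less than $r$.

Choose distinct $\lambda_0,\dots,\lambda_{2r}\in\F$ that are not eigenvalues of
$\hat A$. Each $\Theta(\lambda_j)$ is a submatrix with $n$ entries of the inverse of a
matrix of cost $O(s)$. By Theorem~\ref{thm:struct}(b), all of them together have
border complexity $s^{\tau+1/2+o(1)}$.

Consider the module of pairs $(p,q)\in\K[\lambda]^r\times\K[\lambda]^r$ with
$\Theta(\lambda_j)p(\lambda_j)=q(\lambda_j)$ for all $j$. We claim that its elements
of degree at most $r$ are exactly the pairs $(\cF v,\cR v)$ with $v\in\K^r$. These
pairs clearly belong to it. Conversely, let $(p,q)$ be an element of degree at most
$r$. The vector $\cF'q-\cR'p$ has degree at most $2r$ and vanishes at $2r+1$ points.
It is therefore zero, so $\Theta p=q$ is a polynomial. In the expansion of $\Theta p$
at infinity, the coefficient of $\lambda^{-1-i}$ is $U^T\hat A^i\pi(p)$, which must
then vanish for all $i\ge0$. The Krylov matrix of $\hat A^T$ is non-singular, so
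$\pi(p)=0$. Lemma~\ref{lem:generator} gives $p=\cF v$, where $v$ is the coefficient of
$\lambda^r$ in $p$. This proves the claim.

The non-zero pairs $(\cF v,\cR v)$ all have degree exactly $r$. A column reduced
basis of the module thus has exactly $r$ columns of degree at most $r$, and their
upper half is $\cF$ times a non-singular matrix over $\K$. Its determinant, made
monic, is $c^{\hat A}$. The basis and the determinant cost
\[
r^{\omega+1+o(1)}\le s^{(\omega+1)/2+o(1)}\le s^{\tau+1/2+o(1)},
\]
by~\eqref{eq:omega}. Finally set $t=t'=0$.
\end{proof}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:power} and~\ref{thm:half},
applied to generic matrices with $s=O(N)$. If $\tau=1$, then $\kappa\le1+1/k$ for
every $k$, so that $\kappa=\delta=1$.

\section{The cost of the Prover}\label{sec:prover}

In the certificate for the linear generator~\cite[Figure~2]{DKTV16}, the Prover sends
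the reduced fraction $\rho/f=u^T(\lambda I-A)^{-1}v$, the B\'ezout cofactors of $f$
and $\rho$, and the solution of one shifted linear system. The last of these messages
turns out to decide whether all of them can be produced in almost linear time.

\begin{corollary}\label{cor:prover}
In characteristic zero, for generic $A$, $u$, $v$ and a generic challenge, the border
complexity of the Prover's messages has exponent $\kappa$ over the worst patterns. It
is $N^{1+o(1)}$ if and only if $\tau=1$.
\end{corollary}

\begin{proof}
The denominator $f$ has degree $n$, as one sees by specializing $A$ to a diagonal
matrix with distinct entries. So $f=c^A$, and the exponent is at least $\kappa$. The
characteristic polynomial of
$\bigl[\begin{smallmatrix}A&v\\u^T&0\end{smallmatrix}\bigr]$ is $\lambda f-\rho$, so
$f$ and $\rho$ have border complexity $N^{\kappa+o(1)}$. The cofactors cost
$n^{1+o(1)}$ by the fast Euclidean algorithm, and the linear system costs
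$N^{\tau+o(1)}$. Now use Theorem~\ref{thm:main}.
\end{proof}

Table~\ref{tab:summary} compares verification and computation for the problems of
the chain in the introduction.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Problem&Verifier~\cite{DKTV16}&Border complexity exponent\\
\hline\hline
{\sc LinSolve}&$O(N)$&$\tau$\\
{\sc Det}&$O(N)$&$\tau\le\delta\le\kappa$\\
{\sc MinPoly}, {\sc CharPoly}&$O(N)$&
$\kappa\le\min\{\tau+\frac12,\ (1+\frac1k)\tau^{3k}\}$\\
\hline
\end{tabular}
\caption{Matrices with $N$ entries. The last column is for generic matrices in
characteristic zero, and $k$ is any positive integer.}\label{tab:summary}
\end{table}

\begin{remark}[A consequence of $\tau=1$ for the permanent]
In characteristic zero, $\tau=1$ implies $\bL(\per X)=2^{o(m)}$ for an $m\times m$
matrix of variables $X$. We know of no such bound, and its exact version is recorded
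as open in~\cite{Ring26}. The proof splits the permanent into blocks, a familiar
device (see~\cite{BKKN25}).

Fix $k$ and pad so that $m=k\ell$. Split the rows into blocks $R_1,\dots,R_k$ and the
columns into blocks $C_1,\dots,C_k$, all of size $\ell$. For each pair $(i,j)$, take
vectors of variables $u_{ij}$ and $v_{ij}$ indexed by the subsets of $C_j$. Let
\[
\Psi=\prod_i\Bigl(\sum_{|S|=\ell}\per X[R_i,S]\prod_ju_{ij}(S\cap C_j)\Bigr)
\prod_j\Bigl(\sum_{S_1\sqcup\dots\sqcup S_k=C_j}\ \prod_iv_{ij}(S_i)\Bigr).
\]
With Ryser's formula for the small permanents, $\Psi$ has a program of length
$s=(2ek)^\ell m^{O(1)}$. It is bilinear in each pair $(u_{ij},v_{ij})$, with a matrix
of $4^\ell\le s$ entries. Replace it by the trace of that matrix, for each of the
$k^2$ pairs in turn. By Laplace expansion the result is $\per X$. By
Theorem~\ref{thm:struct}(a) its border complexity is at most
$s^{\tau^{k^2}+o(1)}$. For $\tau=1$ this is $(2ek)^{(1+o(1))m/k}$, and $k$ is
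arbitrary.
\end{remark}

\begin{remark}[What remains open]
We have not shown that $\tau=\kappa$. In particular, a solver with exponent between
$3/2$ and $2$ gives no improvement on Wiedemann's bound by our methods. We also do not
know whether the limits can be removed from the reductions. In characteristic $p$,
Lemma~\ref{lem:gradient} fails for $G=(\det Y)^p$, so finite fields need a different
argument.
\end{remark}

\end{document}
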